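\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Joint Channel and Server Scheduling under Deadlines: Breaking the $2t$ Barrier for Unweighted $t$-Interval Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task offloaded in a mobile edge computing (MEC) system needs first a wireless channel and then a processor, and both stages must end before its deadline. Maximizing the number of served tasks therefore means choosing compatible groups of time intervals. With $t$ fixed intervals per task, this is the maximum independent set problem in $t$-interval graphs. To our knowledge, its best approximation ratio for $t\ge 2$ has been $2t$ since 2002, even without weights. In this paper, we give a deterministic $(1+\eps)(t+\frac12)$-approximation for the unweighted problem when the intervals are given. It runs in polynomial time for every fixed $\eps>0$ and places no restriction on interval lengths. For fixed $t$, the same algorithm achieves $(1+\eps)(t+1)$ for offline, non-preemptive scheduling of $t$-stage tasks with time windows and a choice of heterogeneous resources. In particular, the offline service ratio of joint channel assignment, server selection and task scheduling can be approximated within $3+\eps$ when tasks may be declined. The algorithm puts prices on time slots and runs local search with weights that decrease with the price. A no-regret update of the prices replaces knowledge of where the intervals of an optimal schedule begin.
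\end{abstract}

\begin{IEEEkeywords}
Approximation algorithms, computation offloading, local search, mobile edge computing, multiple-interval graphs.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
\IEEEPARstart{M}{obile} edge computing (MEC) lets a device hand a demanding task to a nearby server. The task is uploaded over one of a limited number of channels, waits for a processor, and is then executed. Its result is useful only if it is ready by a deadline. The usual measure of performance is the \emph{service ratio}, the fraction of tasks completed on time.

Nguyen \textit{et al.}~\cite{nguyen} formulated this joint scheduling and offloading problem for heterogeneous servers with finitely many channels, and showed that it is NP-hard. They gave an optimal algorithm for one server whose tasks are all present at the same time. For the whole system they used that algorithm inside an offloading rule, which they evaluated by simulation. This leaves open how close to the optimal service ratio of the whole system an efficient algorithm can come, even when all tasks are known in advance.

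\subsection{Motivation and Main Contributions}
The difficulty comes from the channels. If they are plentiful, a task occupies one interval on one processor, and good approximations are known~\cite{cor}. If they are scarce, a task occupies two intervals, and a short computation may be tied to a long upload that blocks many other tasks. A download or a relay adds further intervals.

The combinatorial core of this question is to choose as many pairwise disjoint sets as possible from a family in which each set is a union of at most $t$ intervals. This is the maximum independent set problem in \emph{$t$-interval graphs}. Bar-Yehuda, Halld\'orsson, Naor, Shachnai and Shapira~\cite{split} gave a $2t$-approximation in 2002. We know of no later improvement for general $t$-interval graphs with $t\ge2$, even for $t=2$ and unit weights. Local search does better when all intervals have the same length. With arbitrary lengths, however, a local optimum under swaps of bounded size can be arbitrarily poor (Example~\ref{ex:gap}).

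We show how to repair local search. The contributions are as follows.
\begin{enumerate}
\item We give a deterministic $(1+\eps)(t+\frac12)$-approximation for unweighted independent set in $t$-interval graphs with a given representation. It runs in polynomial time for fixed $\eps$, even if $t$ is part of the input. For $t=2$ the ratio drops from $4$ to $\frac52+\eps$, and for large $t$ it is almost halved.
\item We obtain the ratio $(1+\eps)(t+1)$ for offline, non-preemptive scheduling of tasks with at most $t$ stages, alternative routes, and time windows given in binary. The running time is polynomial for fixed $t$ and $\eps$. For the system of~\cite{nguyen}, with all tasks known and with the option of declining a task, this approximates the service ratio within $3+\eps$. The numbers of users, servers and channels are arbitrary.
\item We extend the guarantee to unweighted $t$-perfectly orientable graphs with given clique covers. With an explicit loss, we also extend it to tasks whose priorities lie within a fixed factor of each other.
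\end{enumerate}

The idea is as follows. A selected task is harmful if it covers many starting points of an optimal schedule. If these points were known, we could give low weight to such tasks and run a weighted local search. They are unknown, but they enter the analysis only through a \emph{linear} expression. A no-regret learner can therefore spread prices over the time slots so that, on average over repeated runs, the prices account for that expression. The prices cannot do much damage to the optimal schedule, because its tasks are disjoint and so pay for each slot at most once.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:disc} compares the guarantees, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
Earlier work falls into three groups. The first concerns tasks with a single stage. On one machine with a common release time, Moore~\cite{moore} minimized the number of late jobs exactly; see also~\cite{nguyen,menezes}. With release times, Chuzhoy, Ostrovsky and Rabani~\cite{cor} approximated the number of served jobs within $e/(e-1)+\eps$, even when each job has an arbitrary list of intervals. For time windows on identical machines, the ratio has recently been lowered to $4/3+\eps$~\cite{armbruster}, $17/13+\eps$~\cite{tong} and $12/11+\eps$~\cite{cherniavskii}. These results do not cover contention for a second resource, and we do not improve on them for $t=1$. Online deadline-aware dispatching with both network and computing resources was studied in~\cite{dedas}.

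The second group concerns several intervals per task. Its main result, and the closest to ours, is the $2t$-approximation of~\cite{split}, which rounds a linear program by the fractional local ratio method and allows arbitrary weights. It rests on the fact that, of two intersecting intervals, one contains the left endpoint of the other. We use the same fact. Kammer and Tholey~\cite{kammer} extended the ratio $2t$ to $t$-perfectly orientable graphs.

The third group concerns local search. Suppose that no vertex has more than $k$ pairwise non-adjacent neighbors. Swaps of constant size then give $k/2+\eps$ without weights~\cite{hurkens,halldorsson}, and Berman~\cite{berman} obtained $(k+1)/2+\eps$ with weights by maximizing the sum of their squares. For unweighted $k$-set packing, Cygan~\cite{cygan} reached $(k+1+\eps)/3$. The neighborhood condition holds with $k=2t$ for $t$-interval graphs with intervals of equal length. In general it fails for every $k$.

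Our algorithm uses three known tools: Berman's squared objective with its analysis (Lemma~\ref{lem:berman}), reciprocal-degree weights as in the Caro--Wei bound~\cite{caro,wei}, and multiplicative weights~\cite{freund,arora}. The new step is to learn a substitute for the degrees into an unknown optimal solution, which removes the need for any bound on neighborhoods.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}
There are $n$ tasks and $m$ resources, numbered $0,\dots,m-1$. A resource may be a channel, a link or a processor core. It handles one task at a time, without preemption. Times are integers in $[0,H]$ and are written in binary, so rational data can be handled by scaling. The whole input is known in advance.

Each task has an explicit list of \emph{routes}. A route is a nonempty sequence of at most $t$ \emph{stages}. Stage $i$ specifies a resource $r_i$, a duration $p_i\ge1$ and a window $[b_i,d_i]$. A \emph{plan} consists of a task, one of its routes, and integer start times $s_i$ such that
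\begin{equation}\label{eq:plan}
b_i\le s_i\le d_i-p_i,\qquad s_{i+1}\ge s_i+p_i .
\end{equation}
We assume that every resource appears in some route.

\subsection{Offloading Model}
The system of~\cite{nguyen} is obtained with $t=2$. It has $E$ single-core servers, each with $N$ channels. Task $j$ is generated at time $\tau_j$, has data size $Z_j$, needs $\alpha_j$ cycles, and has deadline $\beta_j$. It has one route for each reachable server $e$ and each channel $h$ of that server:
\begin{enumerate}
\item The upload occupies channel $h$ during $[\tau_j,\tau_j+Z_j/R_{j,e,h})$, where $R_{j,e,h}$ is the achievable rate.
\item The computation occupies the core of $e$ for $\alpha_j/f_e$ time units, where $f_e$ is its speed. It starts after the upload and ends by $\beta_j$.
\end{enumerate}
We differ from~\cite{nguyen} in two respects. We treat the offline problem, and a task that will not be served may be declined, in which case it uses no channel.

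Delayed uploads and multi-core servers also fit the model with $t=2$. Returning the result to the user gives $t=3$.

\subsection{Problem Formulation}
We lay the time axes of all resources end to end. The time unit $[\tau,\tau+1)$ of resource $r$ is the \emph{slot} $rH+\tau$. The slots are thus $0,\dots,U-1$ with $U=mH$, and we may assume $U\ge2$.

Each stage of a plan $v$ occupies a \emph{block} of consecutive slots, and by~\eqref{eq:plan} these blocks are disjoint. Their union is the \emph{footprint} $F(v)$. The first slot of each block is an \emph{anchor} of $v$. A plan has at most $t$ anchors, and
\begin{equation}\label{eq:anchor}
\parbox{0.84\columnwidth}{if two footprints intersect, then one of them contains an anchor of the other plan.}
\end{equation}

\begin{definition}
Two plans \emph{conflict} if they belong to the same task or their footprints intersect. In particular, a plan conflicts with itself. A \emph{schedule} is a set of plans in which no two distinct plans conflict.
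\end{definition}

A schedule $A$ has service ratio $|A|/n$, so the problem is
\begin{equation}\label{eq:problem}
\OPT=\max\{|A| : A\text{ is a schedule}\}.
\end{equation}
A $\rho$-approximation returns a schedule with at least $\OPT/\rho$ plans.

An instance is \emph{rigid} if each task has one route and each stage satisfies $d_i-b_i=p_i$. Each task then has at most one plan. Rigid instances are exactly the independent set problems in $t$-interval graphs with a given representation. Indeed, the footprints of a rigid instance form such a representation. Conversely, given a representation, we replace the endpoints by their ranks, merge overlapping intervals of the same vertex, and use a single resource.

The following known bounds show that the ratio must grow linearly with $t$.

\begin{proposition}[\cite{split,lee}]
Problem~\eqref{eq:problem} is APX-hard for rigid instances with $t=2$. For every $\delta>0$ and all large $t$, it has no polynomial-time $t/(12+\delta)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
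\end{proposition}
\begin{proof}
The first claim is proved for $2$-interval graphs in~\cite{split}. Rigid instances whose blocks are single slots encode $t$-set packing, for which the second claim is proved in~\cite{lee}.
\end{proof}

\section{Proposed Algorithm}\label{sec:alg}

\subsection{Local Search with Learned Prices}
Let $\eta=0$ for rigid instances and $\eta=1$ otherwise. For $\eps>0$, define
\begin{equation}\label{eq:param}
\begin{gathered}
q=t+1+\eta,\qquad \rho=\frac{q+t}{2}=t+\frac{1+\eta}{2},\\
B=\lceil 5+5/\eps\rceil,\quad Q=qB,\quad T=Q^2\lceil\log_2U\rceil .
\end{gathered}
\end{equation}
Note that $t<\rho<q$. For a function $f$ and a set $X$ we write $f(X)=\sum_{x\in X}f(x)$. For functions on the slots we write $\ip{f}{g}=\sum_z f(z)g(z)$.

The algorithm tries each value $K\in\{1,\dots,n\}$ as a guess for $\OPT$. For each guess it runs $T$ rounds and keeps a positive score $y(z)$ for every slot $z$. A round has three steps.

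\subsubsection{Prices and weights}
Let $\pi(z)=y(z)/\sum_{z'}y(z')$. We distribute a total price of $tK$ in proportion to $\pi$, rounded to multiples of $1/Q$:
\begin{equation}\label{eq:price}
\begin{aligned}
M(z)&=\frac1Q\Big\lfloor QtK\sum_{z'<z}\pi(z')\Big\rfloor,\\
\mu(z)&=M(z+1)-M(z).
\end{aligned}
\end{equation}
The prices $\mu(z)$ are nonnegative and sum to $tK$. At most $QtK$ of them are nonzero. Every block $I$ satisfies
\begin{equation}\label{eq:round}
|\mu(I)-tK\pi(I)|<1/Q .
\end{equation}
The weight of a plan $v$ is
\begin{equation}\label{eq:weight}
w(v)=\left\lfloor\frac{Q}{q+\mu(F(v))}\right\rfloor\in\{0,1,\dots,B\}.
\end{equation}

\subsubsection{Local search}
Let $\Phi(X)=\sum_{v\in X}w(v)^2$. Given the current schedule $A$ and a schedule $Y$, let $\Gamma(Y)$ be the set of plans in $A$ that conflict with some plan of $Y$. We write $\Gamma(v)$ for $\Gamma(\{v\})$. We call $Y$ an \emph{improving swap} if
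\begin{equation}\label{eq:swap}
|Y|\le B+1\quad\text{and}\quad \Phi(Y)>\Phi(\Gamma(Y)).
\end{equation}
In that case $(A\setminus\Gamma(Y))\cup Y$ is a schedule with a larger value of $\Phi$. Starting from $A=\emptyset$, we apply improving swaps until none is left.

\subsubsection{Score update}
The \emph{load} of a slot $z$ is
\begin{equation}\label{eq:load}
g(z)=\begin{cases}w(a),& z\in F(a)\text{ for some }a\in A,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
It is well defined because the footprints in $A$ are disjoint. We multiply each score $y(z)$ by $1+g(z)/(QB)$. Slots that the local search uses often thus become expensive.

Algorithm~\ref{alg:main} collects these steps.

\begin{algorithm}[t]
\caption{Local Search with Learned Prices}\label{alg:main}
\begin{algorithmic}[1]
\For{$K=1,\dots,n$}
  \State Set $y(z)\gets1$ for all slots $z$.
  \For{$k=1,\dots,T$}
    \State Define $\mu$ and $w$ by \eqref{eq:price} and \eqref{eq:weight}.
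    \State $A\gets\emptyset$.
    \While{an improving swap $Y$ exists}
      \State $A\gets(A\setminus\Gamma(Y))\cup Y$.
    \EndWhile
    \State Record $A$ and define $g$ by \eqref{eq:load}.
    \State $y(z)\gets y(z)\,(1+g(z)/(QB))$ for all $z$.
  \EndFor
\EndFor
\State \textbf{Return} the largest recorded schedule.
\end{algorithmic}
\end{algorithm}

\begin{example}\label{ex:gap}
This example shows why prices are needed. Take a $D$-regular graph on a vertex set $V$ with no cycle of length at most $s$. Give each vertex its own block of $D$ slots and a long task that occupies this block. Give each edge a short task that occupies one slot in the block of each of its two ends, with different edges using different slots. This is a rigid instance with $t=2$.

The short tasks form a schedule of size $D|V|/2$, and the long tasks form one of size $|V|$. No swap that inserts at most $s$ tasks enlarges the latter, since a nonempty set of at most $s$ edges is a forest and touches more vertices than it has edges. Unweighted local search can thus lose a factor $D/2$, for any $D$.

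With price $1$ on each of these slots, a long task has weight $\lfloor Q/(3+D)\rfloor$ and a short task has weight $\lfloor Q/5\rfloor$. For large $D$, a single short task is then an improving swap. In general the slots that deserve a price are hidden among many others, and the score update has to find them.
\end{example}

\subsection{Time Complexity Analysis and Approximation Proof}

\subsubsection{Time complexity}
The numbers of slots and plans may be exponential in the input length, so neither is listed explicitly.

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} can be implemented in deterministic polynomial time for fixed $t$ and $\eps$. On rigid instances, the time is polynomial for fixed $\eps$ even if $t$ is part of the input.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

\subsubsection{Approximation proof}
We start with Berman's inequality~\cite{berman}, in a form that needs no bound on neighborhoods. Integrality of the weights keeps the swaps small.

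\begin{lemma}\label{lem:berman}
Let the weights lie in $\{0,\dots,B\}$, and let $A$ be a schedule with no improving swap. Then every schedule $O$ satisfies
\[
2w(O)\le w(A)+\sum_{o\in O}w(\Gamma(o)).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:berman}.
\end{proof}

For the next two lemmas, fix a schedule $O$ with $K\ge1$ plans and consider the rounds run with the guess $K$. Let $\nu(z)=1$ if $z$ is an anchor of a plan in $O$, and $\nu(z)=0$ otherwise. Then $\sum_z\nu(z)\le tK$. The function $\nu$ is the same in every round.

The first lemma says that a round is good unless the prices underestimate the load on the anchors of $O$.

\begin{lemma}\label{lem:round}
At the end of the local search in every round,
\begin{equation}\label{eq:oneround}
\frac{QK}{\rho}-2K\;\le\;2w(O)\;\le\;Q|A|+\ip{\nu-\mu}{g}.
\end{equation}
\end{lemma}
\begin{proof}
The footprints in $O$ are disjoint, so $\sum_{o\in O}\mu(F(o))\le tK$. By~\eqref{eq:weight} and the Cauchy--Schwarz inequality,
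\begin{equation}\label{eq:cs}
w(O)+K\ge\sum_{o\in O}\frac{Q}{q+\mu(F(o))}\ge\frac{QK^2}{qK+tK}=\frac{QK}{2\rho}.
\end{equation}
This is the first inequality.

For the second, fix $a\in A$ and count the plans $o\in O$ that conflict with it. By~\eqref{eq:anchor}, each is of one of three kinds.
\begin{itemize}
\item $F(o)$ contains an anchor of $a$. There are at most $t$ such plans, since the footprints in $O$ are disjoint.
\item $F(a)$ contains an anchor of $o$. There are at most $\nu(F(a))$ such plans.
\item $o$ and $a$ belong to the same task and have disjoint footprints. There is at most one such plan, and none in a rigid instance.
\end{itemize}
Hence $a$ lies in $\Gamma(o)$ for at most $t+\eta+\nu(F(a))$ plans $o$. Lemma~\ref{lem:berman} and $q=t+1+\eta$ give
\begin{align}
2w(O)&\le\sum_{a\in A}w(a)\big(q+\nu(F(a))\big)\notag\\
&=\sum_{a\in A}w(a)\big(q+\mu(F(a))\big)+\ip{\nu-\mu}{g}.\label{eq:budget}
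\end{align}
By~\eqref{eq:weight}, each term of the last sum is at most $Q$.
\end{proof}

The error $\ip{\nu-\mu}{g}$ can be large in a single round. The score update makes it small on average, although the algorithm never sees $\nu$. Below, a subscript $k$ refers to round $k$.

\begin{lemma}\label{lem:regret}
The prices and loads satisfy
\[
\frac1T\sum_{k=1}^T\ip{\nu-\mu_k}{g_k}\le 2K+\frac1T\sum_{k=1}^T\frac{w_k(A_k)}{B}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. Algorithm~\ref{alg:main} is deterministic and has the following guarantees.
\begin{enumerate}
\item For maximum-cardinality independent set in $t$-interval graphs with a given representation, it is a polynomial-time $(1+\eps)(t+\frac12)$-approximation. Here $t$ may be part of the input.
\item For every fixed $t$, it is a polynomial-time $(1+\eps)(t+1)$-approximation for problem~\eqref{eq:problem}.
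\end{enumerate}
\end{theorem}
\begin{proof}
The running times follow from Lemma~\ref{lem:time}. We may assume $\OPT\ge1$. Let $O$ be an optimal schedule and take the guess $K=\OPT$. In each round, $w_k(A_k)/B\le|A_k|\le K$. By Lemma~\ref{lem:regret}, the average error is therefore at most $3K$. Averaging~\eqref{eq:oneround} over the rounds gives
\[
\frac{QK}{\rho}-2K\le\frac QT\sum_{k=1}^T|A_k|+3K .
\]
Since $Q=qB\ge\rho B$ and $B\ge5(1+\eps)/\eps$,
\[
\max_k|A_k|\ge\frac K\rho-\frac{5K}{Q}\ge\frac K\rho\Big(1-\frac5B\Big)\ge\frac{K}{(1+\eps)\rho}.
\]
Finally, $\rho=t+\frac12$ for rigid instances and $\rho=t+1$ otherwise.
\end{proof}

Taking $t=2$ and replacing $\eps$ by $\eps/3$ gives the guarantee for offloading.

\begin{corollary}
In the offline MEC system of Section~III-B, where tasks may be declined, a service ratio of at least $1/(3+\eps)$ times the optimum can be achieved in polynomial time for every fixed $\eps>0$.
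\end{corollary}

\subsection{Other Conflict Graphs and Task Priorities}
The argument uses little of the geometry of intervals. A graph is \emph{$t$-perfectly orientable}~\cite{kammer} if its edges can be oriented so that the out-neighborhood of each vertex $v$ is a union of $t$ cliques $C_{v,1},\dots,C_{v,t}$, some of which may be empty.

\begin{corollary}\label{cor:orient}
Given these cliques, maximum-cardinality independent set in $t$-perfectly orientable graphs has a polynomial-time $(1+\eps)(t+\frac12)$-approximation for every fixed $\eps>0$.
\end{corollary}
\begin{proof}
Treat each vertex $v$ as a task with one plan. Create slots $(v,1),\dots,(v,t)$ and make them the anchors of $v$. Put slot $(v,i)$ into the footprint of every vertex of the clique $C_{v,i}\cup\{v\}$. Two distinct vertices have intersecting footprints exactly when they are adjacent, and~\eqref{eq:anchor} holds.

There are only $tn$ slots, so we store all scores and use the unrounded prices $\mu=tK\pi$. Swaps are found by enumeration. Lemmas~\ref{lem:berman} and~\ref{lem:round} hold as before with $\eta=0$. The proof of Lemma~\ref{lem:regret} uses blocks only to bound the rounding error, which is now zero. The proof of Theorem~\ref{thm:main} then applies unchanged.
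\end{proof}

Next, let each task have a rational priority, and let the goal be to maximize the total priority of the served tasks.

\begin{corollary}\label{cor:weights}
Fix $W\ge1$, and suppose that all priorities are positive and within a factor $W$ of each other. Then both parts of Theorem~\ref{thm:main} hold for total priority, with the ratios multiplied by
\[
\kappa=\frac{(1+\sqrt W)^2}{4\sqrt W}.
\]
\end{corollary}
\begin{proof}
Scale the priorities into $[1/W,1]$ and let $c(v)$ be the priority of the task of plan $v$. In~\eqref{eq:param}, take $B=\lceil5\kappa W(1+1/\eps)\rceil$. In~\eqref{eq:weight}, replace the numerator by $Qc(v)$. Return the recorded schedule of largest total priority. The proofs of Lemmas~\ref{lem:time}, \ref{lem:berman} and~\ref{lem:regret} are unaffected.

Let $O$ have maximum total priority, let $K=|O|$, and put $S=\sum_{o\in O}\sqrt{c(o)}$. The Cauchy--Schwarz step~\eqref{eq:cs} now gives $2w(O)\ge QS^2/(\rho K)-2K$. The last sum in~\eqref{eq:budget} is at most $Qc(A)$. Also $w(A)/B\le c(A)\le c(O)\le K$. Averaging as before,
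\[
\max_k c(A_k)\ge\frac{S^2}{\rho K}-\frac{5K}{Q}.
\]
Let $\theta=W^{-1/2}$. Each $x=\sqrt{c(o)}$ lies in $[\theta,1]$, so $x^2+\theta\le(1+\theta)x$. Summing over $O$ gives
\[
(1+\theta)S\ge c(O)+\theta K\ge2\sqrt{\theta K\,c(O)},
\]
and hence $S^2/K\ge c(O)/\kappa$. Since $K\le Wc(O)$ and $Q\ge\rho B$,
\[
\max_kc(A_k)\ge\frac{c(O)}{\kappa\rho}\Big(1-\frac{5\kappa W}{B}\Big)\ge\frac{c(O)}{(1+\eps)\kappa\rho}.\qedhere
\]
\end{proof}

\section{Results and Discussion}\label{sec:disc}
Table~\ref{tab:ratios} compares the guarantees. The starred entries are what the method of~\cite{split} gives for an explicit list of plans. That method needs a plan whose conflicting plans have small total value in the linear program. Its averaging argument bounds the contribution of overlaps by $2t$, and the other plans of the same task add at most $1$. Our bounds do not require the plans to be listed.

\begin{table}[t]
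\caption{Approximation ratios without weights. Entries in the last column are to be multiplied by $1+\eps$.}
\label{tab:ratios}
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Problem & Earlier & This paper\\
\midrule
$2$-interval graphs & $4$ \cite{split} & $5/2$\\
$t$-interval graphs, $t\ge2$ & $2t$ \cite{split} & $t+1/2$\\
$t$-perfectly orientable graphs & $2t$ \cite{kammer} & $t+1/2$\\
Upload and computation & $5^{*}$ & $3$\\
Upload, computation and download & $7^{*}$ & $4$\\
$t$ stages, fixed $t\ge2$ & $(2t+1)^{*}$ & $t+1$\\
\bottomrule
\end{tabular}
\end{table}

Moderate priorities cost little. For $W=4$ we have $\kappa=9/8$, so the ratio for $2$-interval graphs is $45/16+\eps$, which is below $3$ for small $\eps$. For large $W$, Corollary~\ref{cor:weights} is weaker than the ratio $2t$ of~\cite{split}, and we claim no improvement for arbitrary weights.

These results are worst-case guarantees, and we have not run simulations. The exponent of the running time grows with $1/\eps$, and also with $t$ for instances that are not rigid. Algorithm~\ref{alg:main} thus shows what is achievable in polynomial time, but it is not intended for decisions at each task arrival.

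\section{Conclusion}\label{sec:concl}
We have studied offline deadline scheduling of tasks that use several resources in turn. Local search with learned prices approximates the service ratio within $3+\eps$ when tasks compete for both channels and processors. It also lowers the ratio for unweighted independent set in $t$-interval graphs from $2t$ to $(1+\eps)(t+\frac12)$. Two questions remain open: whether a ratio of $(1+o(1))t$ is possible for arbitrary weights, and whether the larger swaps of~\cite{cygan} can be combined with prices to approach $2t/3$.

\appendices

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}
There are $nT$ rounds in total, and $T$ is polynomial in $t$, $1/\eps$ and $\log U$. Within a round, $\Phi(A)$ is an integer between $0$ and $nB^2$ that increases with each swap. There are thus at most $nB^2$ swaps per round. It remains to compute the prices and to find improving swaps.

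\emph{Prices.} Each load function changes value at no more than $2tn$ positions. The score function is therefore piecewise constant with at most $2tnT+1$ pieces, and we store it in this form. Each value is a product of at most $T$ fractions $(QB+g)/(QB)$ with $g\in\{0,\dots,B\}$, so it has polynomially many bits. Hence $M(z)$ can be evaluated exactly in polynomial time. As $M$ is nondecreasing, binary search finds the at most $QtK$ slots of nonzero price.

\emph{Swaps in rigid instances.} There are at most $n$ plans, so we test all sets of at most $B+1$ of them. This takes $n^{O(B)}$ times a polynomial in the input length.

\emph{Swaps in general instances.} Cut the line of slots at both ends of every resource, of every block of a plan in $A$, and of every slot of nonzero price. This gives polynomially many \emph{cells}. Each slot of nonzero price is a cell, and each block of a plan in $A$ is a union of cells. The \emph{hull} of a block is the union of the cells that it meets. A block and its hull contain the same slots of nonzero price and meet the same footprints of $A$.

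We enumerate all choices of
\begin{itemize}
\item at most $B+1$ distinct tasks, with one route for each;
\item for each stage of these routes, a \emph{box}, that is, a run of consecutive cells of its resource;
\item a linear order of all these stages that respects the order within each route.
\end{itemize}
There are at most $t(B+1)$ stages, so the number of choices is polynomial for fixed $t$ and $\eps$. For each choice we place the stages in the chosen order. A stage starts at the latest of the following times: the start of its window, the start of its box, the end of the preceding stage of its task, and the ends of the stages already placed on its resource. We then test whether the result $Y'$ is a schedule satisfying~\eqref{eq:swap}, and accept it only if it is.

Suppose that some improving swap $Y$ exists. Consider the choice that uses the tasks and routes of $Y$, takes the hulls of its blocks as boxes, and orders the stages by their start times in $Y$. By induction along this order, every stage starts in $Y'$ no later than in $Y$. Indeed, each of the times listed above is at most its start time in $Y$. Every stage of $Y'$ therefore lies inside its window and its box, and $Y'$ is a schedule.

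Let $v'\in Y'$ be the plan corresponding to $v\in Y$. They belong to the same task, and each block of $v'$ lies in the hull of a block of $v$. Hence $\mu(F(v'))\le\mu(F(v))$, so $w(v')\ge w(v)$. Likewise $\Gamma(v')\subseteq\Gamma(v)$. It follows that
\[
\Phi(Y')\ge\Phi(Y)>\Phi(\Gamma(Y))\ge\Phi(\Gamma(Y')).
\]
The enumeration thus finds an improving swap whenever one exists.

\section{Proof of Lemma~\ref{lem:berman}}\label{app:berman}
The argument follows Berman~\cite{berman}. For $o\in O$, define the integer
\[
x(o)=2w(o)-w(\Gamma(o)).
\]
We must show that $\sum_{o\in O}x(o)\le w(A)$.

Let $x(o)>0$. Then $w(o)>0$. Since $\{o\}$ is not an improving swap, $\Gamma(o)$ contains a plan of positive weight. Assign $o$ to a plan $a\in\Gamma(o)$ of maximum weight, so that $w(a)\ge1$. By the choice of $a$,
\[
\Phi(\Gamma(o)\setminus\{a\})\le w(a)\big(w(\Gamma(o))-w(a)\big).
\]
Together with $w(o)^2+w(a)^2\ge2w(o)w(a)$, this gives
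\begin{equation}\label{eq:talon}
w(o)^2-\Phi(\Gamma(o)\setminus\{a\})\ge w(a)\,x(o).
\end{equation}

Suppose that the values $x(o)$ of the plans assigned to some $a$ sum to more than $w(a)$. These values are positive integers. Hence some set $Y$ of at most $w(a)+1\le B+1$ of these plans already has $x(Y)>w(a)$. The set $Y$ is a schedule because $Y\subseteq O$. By~\eqref{eq:talon},
\begin{align*}
\Phi(Y)&\ge w(a)\,x(Y)+\sum_{o\in Y}\Phi(\Gamma(o)\setminus\{a\})\\
&>w(a)^2+\sum_{o\in Y}\Phi(\Gamma(o)\setminus\{a\})\;\ge\;\Phi(\Gamma(Y)).
\end{align*}
So $Y$ is an improving swap, a contradiction.

The values assigned to each $a\in A$ therefore sum to at most $w(a)$. Unassigned plans have $x(o)\le0$, so summing over $A$ proves the lemma.

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
We first apply the standard multiplicative weights argument~\cite{arora}. Let $\sigma=1/(QB)$. The sum of all scores starts at $U$, and round $k$ multiplies it by $1+\sigma\ip{\pi_k}{g_k}$. The final score of a slot $z$ is at most the final sum. Taking logarithms and using $\ln(1+u)\le u$,
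\[
\sum_{k=1}^T\ln\big(1+\sigma g_k(z)\big)\le\ln U+\sigma\sum_{k=1}^T\ip{\pi_k}{g_k}.
\]
Now use $\ln(1+u)\ge u-u^2$ for $u\ge0$ and $0\le g_k(z)\le B$, and divide by $\sigma T$:
\[
\frac1T\sum_{k=1}^Tg_k(z)\le\frac1T\sum_{k=1}^T\ip{\pi_k}{g_k}+\sigma B^2+\frac{\ln U}{\sigma T}.
\]
By~\eqref{eq:param}, each of the last two terms is at most $B/Q=1/q$. This bound holds for every sequence of loads, so it does not matter that $g_k$ depends on $\pi_k$.

Sum the bound over the anchors of $O$. There are at most $tK$ of them, the right side is nonnegative, and $t<q$. Thus
\begin{equation}\label{eq:reg1}
\frac1T\sum_{k=1}^T\ip{\nu-tK\pi_k}{g_k}\le\frac{2tK}{q}\le2K.
\end{equation}
Each footprint is a disjoint union of at most $t$ blocks, so~\eqref{eq:round} gives
\begin{equation}\label{eq:reg2}
\ip{tK\pi_k-\mu_k}{g_k}\le\sum_{a\in A_k}w_k(a)\,\frac tQ\le\frac{w_k(A_k)}{B}.
\end{equation}
Adding the average of~\eqref{eq:reg2} to~\eqref{eq:reg1} proves the lemma.

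\end{document}
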